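# Short Proofs for Performative Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardt, Jagadeesan and Mendler-Dünner proved that the performative power $\mathrm P$ of a platform is at least the causal effect of position $\beta$, provided that viewers do not interfere with one another. We prove this theorem with one action and one chain of inequalities. The chain gives $\mathrm P\ge 2\beta$, and the factor two is optimal. A variant recovers the original constant under arbitrary interference, for the effect measured by a balanced randomized experiment. We also shorten the proofs of their results on the value of steering and on competition between two firms.

## 1 Introduction

A regulator who wants to know how far a platform can steer its users rarely has a model of the market. What is often available is an estimate of how many clicks an item loses when it drops by one position. The main theorem of Hardt, Jagadeesan and Mendler-Dünner [2022], henceforth HJM, turns such an estimate into a lower bound on *performative power*, the largest average change that a firm can cause among its participants.

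Their proof builds a score function that swaps the top two items for everyone. It splits this function into one further score function per viewer, reassembles the effects of these functions, and discards all but one coordinate of each outcome. We show that the splitting can be skipped, and that the discarded coordinates contribute at least as much as the one that is kept.

### 1.1 Our contribution

Flip the display of every viewer. Let $v$ be the resulting change in the consumption probabilities of a random viewer, and let $a$ be the item that this viewer used to see first. Our proof is the chain

$$2\beta=2\,\big|\mathbb E\,v[a]\big|\le \mathbb E\,\|v\|_1\le \mathrm P .$$

This proves HJM's Theorem 8 in full, with twice the lower bound. (We use the numbering of their arXiv version.) We then flip a random half of the viewers instead, and obtain a bound that needs no assumption about interference.

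We also revisit their two other headline results.

- The bound on the *value of steering* (their Proposition 1) needs neither Wasserstein distance nor duality. Both of its conclusions follow from one inequality.
- The result that *competition* eliminates power (their Proposition 7) needs neither the six-case estimate in their Proposition 11 nor the classification of equilibria in their Proposition 12.

The original proof of the main theorem is already elementary, and ours keeps its central idea of flipping all displays at once. The simplification there is therefore modest: it removes a layer of the argument. The largest saving is in the result on competition.

### 1.2 Related work

All models in this note come from HJM, who build on the performative prediction framework of Perdomo et al. [2020]. The global flip, the comparison of each participant with their own counterfactual, and the use of Bertrand's undercutting argument also appear in HJM. The factor two is the textbook relation between total variation and $\ell_1$-distance.

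Hardt and Mendler-Dünner [2023, Section 7.4] restate the main theorem with the same constant and the same assumption. Mendler-Dünner, Carovano and Hardt [2024] measure the performative power of search engines through randomized experiments. We know of no essentially different proof of the theorem, and our step-by-step comparisons refer only to HJM.

Under interference we use the *average direct effect*, along with its standard Horvitz–Thompson representation; see Sävje, Aronow and Hudgens [2021] and Hu, Li and Wager [2022]. Our proofs do not invoke any result from these papers.

## 2 Performative power

A firm chooses an action $f$ from a set $\mathcal F$. Each participant $u$ in a population $\mathcal U$ has current data $z(u)$, and would have data $z_f(u)$ under the action $f$. Throughout, $\mathbb E$ averages over a uniformly random participant $u$ as well as over the potential outcomes.

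**Definition 1** (Performative power, HJM). For a metric $\operatorname{dist}$ on data points,

$$\mathrm P:=\sup_{f\in\mathcal F}\ \mathbb E\,\operatorname{dist}\big(z(u),z_f(u)\big).$$

## 3 Power from position effects

### 3.1 Display setup

The participants are finitely many viewers. There are $C$ items, one of which stands for no content. A score function $s\colon\mathcal U\to\mathbb R^C$ shows each viewer the two items of highest score, in order. Ties are broken by any fixed rule.

The current score function $s_{\rm curr}$ shows viewer $u$ the pair $(a(u),b(u))$. Let $\delta$ be the largest gap between the scores of these two items, over all viewers. The action set is

$$\mathcal S:=\{s:\ \|s(u)-s_{\rm curr}(u)\|_\infty\le\delta\ \text{ for all }u\in\mathcal U\}.$$

HJM's setup requires that $\mathcal S$ be able to swap displays, so $\delta>0$.

The outcome $z_s(u)$ is a probability vector whose $i$th coordinate is the chance that $u$ consumes item $i$. The current data is $z(u)=z_{s_{\rm curr}}(u)$, and $\operatorname{dist}$ is the $\ell_1$-distance.

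**Definition 2** (Causal effect of position). Let $Y_0(u)$ indicate that $u$ consumes $a(u)$ under $s_{\rm curr}$. Let $Y_1(u)$ indicate the same event under treatment, that is, under an action in $\mathcal S$ that shows $u$ the pair $(b(u),a(u))$ and leaves the other viewers' displays alone. Then

$$\beta:=\big|\mathbb E\,[Y_1(u)-Y_0(u)]\big|.$$

**Assumption 1** (No interference). If $s,s'\in\mathcal S$ show viewer $u$ the same ordered pair, then $z_s(u)=z_{s'}(u)$.

### 3.2 The lower bound

**Theorem 1.** *Under Assumption 1, we have $\mathrm P\ge2\beta$. In particular, $\mathrm P\ge\beta$.*

Whatever probability the demoted item loses, the remaining items gain. The effect $\beta$ records one side of this transfer, whereas performative power records both. The proof is in Appendix A.1, and Appendix B.1 shows that equality can hold.

As an illustration, HJM take $\beta=0.0048$ from the search advertising study of Narayanan and Kalyanam [2015]. On the same reading of that study, Theorem 1 gives $\mathrm P\ge0.0096$.

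### 3.3 Allowing for interference

Assumption 1 lets us pass from treating one viewer to treating all of them. A randomized experiment needs no such passage, because each of its assignments is itself an action of the firm.

Let $s_{\rm flip}\in\mathcal S$ be the action from Appendix A.1 that flips every display. Give each viewer $w$ a fair sign $\sigma_w\in\{-1,+1\}$, independently of everything else. Let $s_\sigma\in\mathcal S$ agree with $s_{\rm flip}$ on viewers with sign $+1$, and with $s_{\rm curr}$ on the rest. The average direct effect in this experiment is

$$\tau:=\mathbb E\big[z_{s_\sigma}(u)[a(u)]\mid\sigma_u=+1\big]-\mathbb E\big[z_{s_\sigma}(u)[a(u)]\mid\sigma_u=-1\big].$$

**Proposition 2.** *Under arbitrary interference, $\mathrm P\ge|\tau|$.*

If Assumption 1 holds, then $|\tau|=\beta$, so Proposition 2 also implies HJM's theorem. If it fails, then $|\tau|$ may differ from $\beta$, but $\tau$ is still the expected contrast between the two arms of the experiment. The proof is in Appendix A.2.

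## 4 The value of steering

Let the actions be model parameters $\theta\in\Theta$, and let each loss $\ell(\theta;\cdot)$ be $L$-Lipschitz with respect to $\operatorname{dist}$. Write

$$\mathrm R(\phi,\theta):=\mathbb E\,\ell(\theta;z_\phi(u)),\qquad \mathrm{PR}(\theta):=\mathrm R(\theta,\theta).$$

Fix a past deployment $\phi\in\Theta$. A firm that learns from past data picks a minimizer $\theta_{\rm SL}$ of $\mathrm R(\phi,\cdot)$. A firm that steers picks a minimizer $\theta_{\rm PO}$ of $\mathrm{PR}$.

**Proposition 3** (HJM, Proposition 1). *We have $\mathrm{PR}(\theta_{\rm SL})\le\mathrm{PR}(\theta_{\rm PO})+4L\mathrm P$. If $\ell$ is $\gamma$-strongly convex in $\theta$ on a convex set $\Theta$, then also*

$$\|\theta_{\rm SL}-\theta_{\rm PO}\|_2\le\sqrt{8L\mathrm P/\gamma}.$$

Both claims hold because the two objectives differ by at most $2L\mathrm P$ everywhere. The proof is in Appendix A.3.

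## 5 Competition between two firms

Participants are now drawn from a distribution over features $x\in\mathbb R$ and labels $y\in\{0,1\}$. The feature has full support, and $p(x):=\Pr[y=1\mid x]$ is strictly increasing. Changing $x$ to $x'$ costs $c(x,x')$. Here $c$ is a continuous metric that strictly increases as $x'$ moves away from $x$ in either direction. Labels never change, and power is measured on features.

**Participants.** Each firm posts an acceptance threshold, and acceptance is worth $\gamma>0$. Participants go to the firm with the lower threshold, splitting evenly in a tie. Meeting a threshold $t$ costs

$$k_t(x):=c(x,\max\{x,t\}).$$

Those in $A_t:=\{x:k_t(x)\le\gamma\}$ move to $\max\{x,t\}$ and are accepted. The others stay at $x$.

**Firms.** A firm earns $\alpha(2y-1)$ for each participant it accepts, where $\alpha>0$. Serving the whole market at threshold $t$ thus earns

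$$W(t):=\alpha\,\mathbb E\big[(2p(x)-1)\,\mathbf 1\{x\in A_t\}\big].$$

Against a rival at $\theta$, the threshold $t$ earns $W(t)$ if $t<\theta$, earns $W(\theta)/2$ if $t=\theta$, and earns $0$ if $t>\theta$. Let $\mathcal F^+(\theta)$ be the set of thresholds with nonnegative earnings.

**Proposition 4** (HJM, Proposition 7). *Let $(\theta,\theta)$ be a Nash equilibrium that has a marginal participant, meaning a point $\xi<\theta$ with $c(\xi,\theta)=\gamma$. Then each firm has $\mathrm P=0$ with respect to $\mathcal F^+(\theta)$, for every metric $\operatorname{dist}$.*

Lowering the threshold loses money, and raising it moves nobody. The proof is in Appendix A.4.

We do not need HJM's condition that $\operatorname{dist}$ be bounded by a multiple of $c$. The existence of $\xi$ is absent from their statement, but their proof uses it. It is automatic if $c(x,\theta)\to\infty$ as $x\to-\infty$, and Appendix B.2 shows that it cannot be dropped.

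## 6 Discussion

Theorem 1 and Proposition 2 show what the no-interference assumption is worth to an investigator who runs a balanced experiment. With the assumption, twice the measured effect is a lower bound on power. Without it, the measured effect itself is a lower bound. Neither constant can be improved. Proposition 2 relies on independent fair assignment across the whole population, and we make no corresponding claim for observational estimates.

## A Proofs

### A.1 Proof of Theorem 1

For each viewer, raise the score of $b=b(u)$ by $\delta$, lower that of $a=a(u)$ by $\delta/2$, and lower all others by $\delta$. This defines $s_{\rm flip}\in\mathcal S$. It displays $(b,a)$, since the current scores $r=s_{\rm curr}(u)$ satisfy

$$r[b]+\delta>r[a]-\delta/2>r[i]-\delta\qquad\text{for all }i\notin\{a,b\}.$$

Put $v:=z_{s_{\rm flip}}(u)-z(u)$. Viewer $u$ sees the same pair under $s_{\rm flip}$ as under treatment, so Assumption 1 gives $\beta=|\mathbb E\,v[a]|$. The coordinates of $v$ sum to zero, so $|v[a]|\le\sum_{i\ne a}|v[i]|$. Hence

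$$2\beta\le2\,\mathbb E\,|v[a]|\le\mathbb E\,\|v\|_1\le\mathrm P.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

Put $v:=z_{s_\sigma}(u)-z(u)$ and $a:=a(u)$. The sign $\sigma_u$ is fair and independent of $z(u)[a]$, so

$$\tau=2\,\mathbb E\big[\sigma_u\,z_{s_\sigma}(u)[a]\big]=2\,\mathbb E\big[\sigma_u\,v[a]\big].$$

The coordinates of $v$ again sum to zero, which gives $|\tau|\le\mathbb E\,\|v\|_1$. Conditional on any value of $\sigma$, this expectation is at most $\mathrm P$, because $s_\sigma\in\mathcal S$. $\blacksquare$

### A.3 Proof of Proposition 3

For every $\theta\in\Theta$, the Lipschitz condition and the triangle inequality give

$$|\mathrm{PR}(\theta)-\mathrm R(\phi,\theta)|\le L\,\mathbb E\big[\operatorname{dist}(z_\theta(u),z(u))+\operatorname{dist}(z(u),z_\phi(u))\big]\le2L\mathrm P.$$

Applying this at $\theta_{\rm SL}$ and at $\theta_{\rm PO}$ yields

$$\big[\mathrm{PR}(\theta_{\rm SL})-\mathrm{PR}(\theta_{\rm PO})\big]+\big[\mathrm R(\phi,\theta_{\rm PO})-\mathrm R(\phi,\theta_{\rm SL})\big]\le4L\mathrm P.$$

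Both brackets are nonnegative by optimality, so each is at most $4L\mathrm P$. Under strong convexity, the second is at least $\frac\gamma2\|\theta_{\rm SL}-\theta_{\rm PO}\|_2^2$. $\blacksquare$

### A.4 Proof of Proposition 4

Symmetry and monotonicity of $c$ give $A_\theta=[\xi,\infty)$. As $t\uparrow\theta$, we have $k_t\uparrow k_\theta$ pointwise, so $A_t\downarrow A_\theta$ and $W(t)\to W(\theta)$. If $W(\theta)$ were positive, a slight undercut would earn more than $W(\theta)/2$. Hence $W(\theta)\le0$. This forces $p(\xi)<1/2$, since otherwise $2p-1$ would be positive on all of $(\xi,\infty)$.

Now let $t<\theta$. Then $k_t(\xi)<\gamma$, so $A_t\setminus A_\theta$ contains an interval and has positive probability. This set lies to the left of $\xi$, where $2p-1<0$. Therefore $W(t)<W(\theta)\le0$, and $t\notin\mathcal F^+(\theta)$.

Thus every action in $\mathcal F^+(\theta)$ leaves the lower of the two thresholds at $\theta$. No participant's features change, and $\mathrm P=0$. $\blacksquare$

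## B Additional examples

### B.1 The constants are optimal

Take $n$ viewers and three items $0,1,2$, with current scores $(-3,1,0)$ for everyone. Then $\delta=1$, and the only displays available in $\mathcal S$ are $(1,2)$ and $(2,1)$.

**Without interference.** Fix $q\in[0,1]$. Let each viewer consume the item in the first slot with probability $(1+q)/2$, and the item in the second slot otherwise. Then $\beta=q$ and $\mathrm P=2q$, so Theorem 1 is tight.

**With interference.** If no display is flipped, let each viewer choose uniformly between items $1$ and $2$. If any display is flipped, let each viewer consume the item in their own first slot. Then $\mathrm P=1$. In the experiment, a treated viewer never consumes item $1$, while an untreated viewer does so with probability $1-2^{-n}$. Hence $|\tau|=1-2^{-n}$, and Proposition 2 is tight as $n\to\infty$.

### B.2 The marginal participant is needed

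Let $x$ be standard normal, and take

$$p(x)=\frac1{1+e^{-x}},\qquad \gamma=1,\qquad c(x,x')=\operatorname{dist}(x,x')=|e^x-e^{x'}|.$$

These choices meet the conditions stated for HJM's Proposition 7. For every $t\le0$ we have $A_t=\mathbb R$, so $W(t)=0$ by symmetry. Against a rival at $0$, every threshold therefore earns zero. It follows that $(0,0)$ is an equilibrium and that $\mathcal F^+(0)=\mathbb R$. The threshold $-1$ changes the features of every participant with $x<0$ from $0$ to $\max\{x,-1\}$, so $\mathrm P>0$.
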